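# Volume-based subset selection through the null space

Claude

*Autonomous unpublished manuscript*

**Summary**

We give a simpler proof of Osinsky's guarantees for locally maximum volume submatrices: the bound on the pseudoinverse, the cost of a column exchange and the number of exchanges. The argument uses the orthogonal projector onto a null space and the rule that volume equals base times height. It needs no inverse Gram matrices, no Sherman–Morrison formula and no Cauchy–Binet formula. The norm bounds are recovered exactly, and the bound on the number of exchanges is halved.

**KEYWORDS:** subset selection, locally maximum volume, null space, optimal design

## 1 | INTRODUCTION

Given a matrix $R\in\mathbb R^{r\times N}$ of rank $r$, the subset selection problem asks for $n\geqslant r$ columns that form a submatrix $\hat R$ with a small pseudoinverse [1, 2]. One way to choose them is to make the volume $\mathcal V(\hat R)=\sqrt{\det \hat R\hat R^T}$ large. It is enough that no single exchange of columns increases it by much.

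**Definition 1.** A submatrix $\hat R\in\mathbb R^{r\times n}$ of rank $r$ has *$c$-locally maximum volume* in $R$ if exchanging one of its columns for an unselected column of $R$ always gives volume at most $c\,\mathcal V(\hat R)$.

The main theorem of Osinsky [3] states that every such submatrix satisfies

$$\|\hat R^+R\|_F^2\leqslant r+\beta\,(N-n),\qquad \beta=\frac{r+(c^2-1)n}{n-r+1}. \tag{1}$$

The same paper shows that the algorithm dominant, a version of Fedorov's exchange method [4], finds such a submatrix in $O(Nnr\log_c n)$ operations when $1<c\leqslant\sqrt n$.

We prove both statements by studying the linear dependencies among $n+1$ columns: the selected ones and one candidate. Let $P$ be the orthogonal projector onto the space of these dependencies. Its diagonal lists the squared volumes of all the $n$-column submatrices, up to a common factor. Its last column expresses the candidate through the selected columns. Its other columns give the update after an exchange.

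The proof of (1) consists of lemma 1 and the proof of theorem 1, which can be read without the rest of section 3.

## 2 | KNOWN PROOFS OF THE BOUNDS

For maximum volume submatrices, bounds of the form (1) go back to de Hoog and Mattheij [1]. For $c=1$, the underlying estimate of a single column was proved by Mikhalev and Oseledets [5, theorem 4.2] with the Cauchy–Binet formula. Madan et al. [6, lemma 9] obtained it by summing the exchange inequalities, which is also the route taken in [3] for general $c$.

The shortest earlier proof we know is due to Osinsky and Kozyrev [7, equations (7)–(9), (12), (13)]. Fampa and Lee [8, lemma 8] give a similar one. For an unselected column $x$, it introduces the Gram matrices $G=\hat R\hat R^T$ and $H=G+xx^T$ and uses three identities:

$$\|\hat R^+x\|_2^2=x^TG^{-1}x, \tag{2}$$

$$\det H=(1+x^TG^{-1}x)\det G, \tag{3}$$

$$\det(H-aa^T)=(1-a^TH^{-1}a)\det H. \tag{4}$$

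It then sums (4) over the columns $a$ of $[\hat R\;\,x]$ and evaluates the sum as a trace. Table 1 compares the ingredients of the proofs.

**Table 1** Tools used for each part of the result.

| Source | Bound (1) | Exchange criterion and update | Number of steps |
|---|---|---|---|
| [5], $c=1$ | (2), (3), Cauchy–Binet | Sherman–Morrison (column addition only) | — |
| [3] | sum of the exchange criteria | (3), the update from [5] and its reversal | $r!$ bound of [9], Cauchy–Binet |
| [7] | (2), (3), (4), trace | (3), (4), Sherman–Morrison (modified algorithm) | pivot inequality, AM–GM, Cauchy–Binet |
| This paper | lemma 1, trace | lemma 1, two projections | pivot inequality, base times height |

Our lemma 1 is a geometric form of the known identity (4), and our trace computation is the one in [7]. The simplification is that (2) and (3) are no longer needed, because the projector in lemma 1 already contains a short solution of $\hat Ry=x$. The proof in [7] is only a few lines long, so for (1) we save tools rather than space. The analysis of the algorithm becomes shorter as well.

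Two other ideas are borrowed. Treating the deletion of a coordinate as the addition of a unit vector is a standard device in regression diagnostics [10] and QR downdating [11]. The use of the pivot inequality to bound the starting volume comes from [7, proposition 1], where it is applied to square submatrices. We apply it to rectangular ones directly.

## 3 | LOCALLY MAXIMUM VOLUME AND THE NULL SPACE

We write $A_{:,k}$ for the $k$-th column of a matrix $A$, and $A_{-k}$ for $A$ without that column. Three textbook facts will be used.

- The number $\mathcal V(A)=\sqrt{\det AA^T}$ is the volume of the parallelepiped spanned by the rows of $A$. Adding a multiple of one row to another preserves it. Appending a row multiplies it by the distance from that row to the span of the others (base times height).
- If $A$ has full row rank, then $A^+x$ is the shortest solution of $Ay=x$, and the only solution orthogonal to $\ker A$. The matrix $A^+A$ is the orthogonal projector onto the row space.
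- An orthogonal projector $P$ satisfies $\|P_{:,k}\|_2^2=P_{kk}\leqslant1$ and $\operatorname{tr}P=\operatorname{rank}P$.

The first lemma plays the part that Cramer's rule plays for square submatrices.

**Lemma 1.** Let $P$ be the orthogonal projector onto the null space of a matrix $A$. Then for every $k$

$$\mathcal V^2(A_{-k})=P_{kk}\,\mathcal V^2(A).$$

*Proof.* Append the unit row $e_k^T$ to $A$. Its distance from the row space of $A$ is $\|Pe_k\|_2=\sqrt{P_{kk}}$, so the extended matrix has volume $\sqrt{P_{kk}}\,\mathcal V(A)$.

Now subtract multiples of $e_k^T$ from the other rows to clear their $k$-th entries. The base becomes $\mathcal V(A_{-k})$ and the height becomes 1, so the same volume equals $\mathcal V(A_{-k})$. □

Next we describe one exchange. Let $\hat R$ have rank $r$, number the columns of $R$ so that $\hat R$ consists of the first $n$, and put $C=\hat R^+R$. For $j>n$ let

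$$A=\begin{bmatrix}\hat R&R_{:,j}\end{bmatrix},\qquad z=\begin{bmatrix}-C_{:,j}\\1\end{bmatrix}.$$

The null space of $A$ is spanned by $\ker\hat R\times\{0\}$ and $z$. These are orthogonal, because $C_{:,j}\perp\ker\hat R$. The projector onto $\ker A$ is therefore

$$P=\begin{bmatrix}I-\hat R^+\hat R&0\\0&0\end{bmatrix}+\frac{zz^T}{\|z\|_2^2}, \tag{5}$$

where $\hat R^+\hat R$ consists of the first $n$ columns of $C$. The classical exchange criterion [3, 4] can be read from the diagonal.

**Lemma 2.** Exchanging column $i\leqslant n$ for column $j>n$ multiplies the squared volume of $\hat R$ by

$$B_{ij}=C_{ij}^2+\left(1+\|C_{:,j}\|_2^2\right)(1-C_{ii}).$$

*Proof.* By lemma 1 the factor is $P_{ii}/P_{n+1,n+1}$. By (5), $P_{ii}=1-C_{ii}+C_{ij}^2/\|z\|_2^2$ and $P_{n+1,n+1}=1/\|z\|_2^2$. □

Since $C_{ii}=\|C_{:,i}\|_2^2$, this is the same quantity as in [3], and it leads to the same algorithm.

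---

**Algorithm 1** dominant [3]

**Require:** $R\in\mathbb R^{r\times N}$, a set $\mathcal I$ of $n<N$ columns whose submatrix $R_{\mathcal I}$ has rank $r$, and $c\geqslant1$.
**Ensure:** $R_{\mathcal I}$ has $c$-locally maximum volume.

1. Compute $C=R_{\mathcal I}^+R$.
2. Find the largest $B_{ij}$. If it is at most $c^2$, stop.
3. Exchange column $i$ for column $j$, update $C$ and return to line 2.

---

The update takes two projections. The first one is Greville's rule for appending a column [12].

**Lemma 3.** Suppose that $B_{ij}>0$, and let $p=Pe_i$. Then the $i$-th row of

$$X=\left(I-\frac{pe_i^T}{p_i}\right)Y,\qquad\text{where}\quad Y=\left(I-\frac{zz^T}{\|z\|_2^2}\right)\begin{bmatrix}C\\0\end{bmatrix}, \tag{6}$$

is zero, and the other rows form $(A_{-i})^+R$.

*Proof.* As $B_{ij}>0$, the matrix $A_{-i}$ has rank $r$ and $p_i=P_{ii}>0$. The $i$-th row of $I-pe_i^T/p_i$ is zero, and hence so is that of $X$. From $Ap=Az=0$ we get $AX=\hat RC=R$.

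It remains to check that the columns of $X$ are orthogonal to every $w\in\ker A$ with $w_i=0$, since these vectors represent $\ker A_{-i}$. The columns of $Y$ are orthogonal to $z$ and to $\ker\hat R\times\{0\}$, so $w^TY=0$. Also $w^Tp=(Pw)_i=w_i=0$. Thus $w^TX=0$. □

The vectors $z$ and $p$ are obtained from $C$ in $O(n)$ operations by (5). Formula (6) consists of two rank-one corrections and costs $O(Nn)$, as does the evaluation of all $B_{ij}$. Including line 1, a run with $s$ exchanges costs $O(Nnr+Nns)$. Appendix A gives the pseudocode.

To bound $s$, we start from column pivoting [13]. This procedure selects $r$ columns in $O(Nr^2)$ operations, each time taking a column farthest from the span of those already taken.

**Proposition 1.** If $c>1$ and the initial set $\mathcal I$ contains the columns selected by column pivoting, then algorithm 1 makes

$$s\leqslant\frac r2\log_c n$$

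exchanges.

*Proof.* Let $d_k>0$ be the largest distance at step $k$ of column pivoting. Let $q_1,\dots,q_r$ be the Gram–Schmidt orthonormalisation of the selected columns. Writing $R$ in this basis changes no volumes.

In this basis the selected columns form a triangular matrix of volume $d_1\cdots d_r$. By lemma 1, adding columns cannot decrease the volume, so the initial volume is at least $d_1\cdots d_r$.

The vector $q_k$ is orthogonal to the first $k-1$ selected columns, which gives the pivot inequality $|q_k^TR_{:,j}|\leqslant d_k$ for all $j$. The $k$-th row of any $r\times n$ submatrix thus has length at most $\sqrt n\,d_k$. A height never exceeds the length of its row, so every such submatrix has volume at most $n^{r/2}d_1\cdots d_r$.

Each exchange multiplies the volume by more than $c$, and therefore $c^s\leqslant n^{r/2}$. □

We come to the main theorem. Of the results above, its proof uses only lemma 1.

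**Theorem 1** ([3])**.** If $\hat R\in\mathbb R^{r\times n}$ has $c$-locally maximum volume in $R\in\mathbb R^{r\times N}$, then every unselected column $x$ satisfies $\|\hat R^+x\|_2^2\leqslant\beta$, and

$$\|\hat R^+R\|_F^2\leqslant r+\frac{r+(c^2-1)n}{n-r+1}\,(N-n).$$

*Proof.* Let $P$ be the orthogonal projector onto the null space of $[\hat R\;\,x]$, and let $t=P_{n+1,n+1}$. By lemma 1 and definition 1, $t>0$ and $P_{ii}\leqslant c^2t$ for $i\leqslant n$. Hence

$$n+1-r=\operatorname{tr}P\leqslant(1+nc^2)\,t.$$

The last column of $P$ has last entry $t$ and squared length $t$. Dividing it by $t$ gives a null vector $\begin{bmatrix}-y\\1\end{bmatrix}$ of squared length $1/t$. So $\hat Ry=x$, and

$$\|\hat R^+x\|_2^2\leqslant\|y\|_2^2=\frac1t-1\leqslant\frac{1+nc^2}{n+1-r}-1=\beta.$$

Sum this over the $N-n$ unselected columns and add $\|\hat R^+\hat R\|_F^2=r$. □

**Corollary 1.** Every $c$-locally maximum volume submatrix, and in particular the output of algorithm 1, satisfies

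$$\|\hat R^+\|_F^2\leqslant\bigl(r+\beta(N-n)\bigr)\|R^+\|_2^2,\qquad \|\hat R^+\|_2^2\leqslant\bigl(1+\beta(N-n)\bigr)\|R^+\|_2^2.$$

*Proof.* Since $RR^+=I$, we have $\hat R^+=CR^+$, and so $\|\hat R^+\|\leqslant\|C\|\,\|R^+\|_2$ in both norms. Theorem 1 bounds $\|C\|_F$, and it also gives

$$\|C\|_2^2=\|CC^T\|_2\leqslant\|\hat R^+\hat R\|_2^2+\sum_{j>n}\|C_{:,j}\|_2^2\leqslant1+\beta(N-n).$$

□

## 4 | RESULTS

For every $c>1$, column pivoting followed by algorithm 1 finds a $c$-locally maximum volume submatrix in $O\bigl(Nnr(1+\log_cn)\bigr)$ operations. For $c\leqslant\sqrt n$ this is $O(Nnr\log_cn)$.

In algorithm 3, proposition 3 and corollary 1 of [3], the letter $c$ denotes the threshold for the squared volume, which is our $c^2$. With this substitution, our corollary 1 is exactly corollary 1 of [3]. Table 2 compares the step bounds in our notation. Smaller asymptotic costs are obtained in [7] by changing the initialisation and the exchange rule, and we do not improve on those variants.

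**Table 2** Number of exchanges made by dominant when started from column pivoting.

| Source | Upper bound |
|---|---|
| [3, proposition 3] | $r\log_cn$ |
| [7, equation (6)] | $\frac r2\log_c(en)$ |
| Proposition 1 | $\frac r2\log_cn$ |

The proof of theorem 1 also shows how to attain its bound.

**Proposition 2.** For all $1\leqslant r\leqslant n<N$ and $c\geqslant1$, there is a matrix $R$ with a $c$-locally maximum volume submatrix for which (1) is an equality.

*Proof.* We use the following case of Horn's theorem [14]: any numbers in $[0,1]$ with integer sum $d$ form the diagonal of a real orthogonal projector of rank $d$.

Put $t=(n+1-r)/(1+nc^2)$, so that $0<t\leqslant c^2t<1$. Take a projector of order $n+1$ and rank $n+1-r$ with diagonal $(c^2t,\dots,c^2t,t)$. Its range is the null space of some matrix $[\hat R\;\,x]\in\mathbb R^{r\times(n+1)}$ of rank $r$. Let $R$ consist of $\hat R$ and $N-n$ copies of $x$.

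By lemma 1, $\hat R$ has rank $r$ and every exchange multiplies its volume by exactly $c$. By (5), $\|\hat R^+x\|_2^2=1/t-1=\beta$. □

## 5 | CONCLUSION

The bound for locally maximum volume submatrices follows from the trace and one column of a null space projector. The same projector gives the exchange criterion and the $O(Nn)$ update. The base-times-height rule identifies its diagonal and also bounds the number of exchanges by $\frac r2\log_cn$. This proves the guarantees of [3] for dominant without using any earlier result on subset selection.

## APPENDIX

## A PSEUDOCODE WITH PROJECTION UPDATES

The selected indices are kept in a list $\mathcal I=(k_1,\dots,k_n)$, and row $i$ of $C$ corresponds to $k_i$. The columns of $C$ then need no renumbering. A semicolon denotes vertical stacking.

**Require:** $R$, $\mathcal I$ and $c$ as in algorithm 1.
**Ensure:** $R_{\mathcal I}$ has $c$-locally maximum volume.

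1. $C:=R_{\mathcal I}^+R$
2. $l_j:=1+\|C_{:,j}\|_2^2$ for all $j\notin\mathcal I$
3. Choose $i\leqslant n$ and $j\notin\mathcal I$ maximising $B_{ij}=C_{ij}^2+l_j(1-C_{i,k_i})$
4. **if** $B_{ij}\leqslant c^2$ **then return** $\mathcal I$
5. $z:=[-C_{:,j};\,1]$, $\quad p:=[e_i-C_{:,k_i};\,0]+(z_i/l_j)\,z$, $\quad X:=[C;\,0]$
6. $X:=X-z\,(z^TX)/l_j$
7. $X:=X-p\,X_{i,:}/p_i$
8. $X_{i,:}:=X_{n+1,:}$, $\quad C:=X_{1:n,:}$, $\quad k_i:=j$
9. **go to** line 2
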